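# How Many Capacity Limits Does a Sales Agent Need in a Decentralized Logistics Network?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sea cargo company can give each sales agent one aggregate capacity limit, which is simple but may lose almost all of the centralized revenue, or one limit for every leg, which loses nothing but is cumbersome. We study the allocations between these extremes in the deterministic model of Caliskan Demirag and Swann. Each revenue-maximizing agent receives at most $k\ge2$ leg limits per port call, on legs chosen by headquarters. We find the worst-case fraction of the centralized revenue up to a factor $1+o(1)$ as the number of legs $n$ grows, uniformly in $k$. Let $x=\ln n/(k-1)$. If the limits must prevent overbooking whatever the agents do, and every route has at most $n$ legs, the fraction is $\ln(1+x)/x$. If headquarters may rely on the agents' optimal responses, with ties resolved in its favor, and the network has at most $n$ legs in total, the fraction is $\min_{0\le u\le x}\{e^{-u}+(1-e^{-u})u/x\}$. In particular, a second limit raises the guarantee from $1/n$ to about $\ln\ln n/\ln n$, and a fixed share of the revenue requires an explicit multiple of $\ln n$ limits.

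## 1 Introduction

### 1.1 Motivation

When several decision makers share a resource, a firm must decide how detailed its instructions to them should be. Detailed instructions give control, but they are harder to communicate and maintain.

Caliskan Demirag and Swann [1] study sea cargo companies that have chosen simplicity. The sales agent at each port receives one aggregate limit per route and fills it with the cargo that pays best. The authors observe that leg-based limits would make feasibility easy to ensure, but that one agent in their example would then need 52 limits instead of 8. They also show that, on a cycle of $n$ ports, the best aggregate limits may earn only about $2/n$ of the centralized revenue.

In this paper, we ask how much revenue each additional limit buys. Headquarters may impose $k$ leg limits at each port call and may choose the legs. As in [1], overbooking can be avoided in two ways. The limits can be *safe*, so that the ships are never overloaded regardless of what the agents book. Alternatively, headquarters can predict the agents' bookings and require only that these fit. Define

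$$
\psi(x)=\frac{\ln(1+x)}{x},\qquad \varphi(x)=\min_{0\le u\le x}\Big\{e^{-u}+(1-e^{-u})\frac ux\Big\}. \tag{1}
$$

For $k\ge2$ and $x=\ln n/(k-1)$, we show that the worst-case performance is asymptotically $\psi(x)$ with safe limits and $\varphi(x)$ with predicted bookings. The first result allows any number of routes with at most $n$ legs each. The second allows $n$ legs in total and resolves agents' ties in favor of headquarters. Both allow revisitations and arbitrary prices, demands and ship capacities, and in both a single simple cycle is asymptotically the worst network.

The two curves also measure the value of modelling agent behavior. With a fixed number of limits, prediction does not change the leading term of the guarantee. For revenue targets close to 100%, it asymptotically halves the number of limits required.

### 1.2 Literature Review

Related research concerns slot allocation in liner shipping, mechanisms with few price levels, and rounding methods.

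The closest work is [1]. It gives worst-case examples for aggregate limits under two sales incentives, but no performance guarantee for finer limits. Slot allocation models such as those of Ting and Tzeng [10] and Zurheide and Fischer [13] are evaluated by case studies and simulation. We are not aware of earlier bounds for an intermediate number of leg limits.

The cost of coarse instruments has been studied in pricing. Wilson [12] shows that a few priority classes capture most of the gains from efficient rationing. Jin and Li [7] bound the revenue cost of a short price list, and Huang [6] studies multi-unit prophet inequalities with few price levels per item. Our instruments are quantity limits on overlapping paths, and the number required grows with the length of the routes.

We use several established techniques. Geometric grouping goes back to Karmarkar and Karp [8], randomly shifted geometric grids appear in Goemans and Kleinberg [4], and randomized rounding is due to Raghavan and Thompson [9]. Arranging circular arcs into tours is in the spirit of Tucker [11]. Lemma 6 is related to the Jordan–Hölder correspondence between two chains in a semimodular lattice [5]. Our examples use demands of the equal-revenue type familiar from pricing.

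Section 2 defines the problems. Section 3 presents the allocation procedures and the main results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Models

A route $r$ is a cyclic sequence of *port calls* joined by legs, and it has an integer ship capacity $C_r\ge1$. A port may be called more than once. Each origin-destination (O-D) pair has an integer demand and a nonnegative price that does not depend on the route. Headquarters knows these data. There is no transshipment, and the path of an O-D pair is fixed on each route that serves it. We assume that a container is loaded at the last call at its origin before it is discharged.

For a call $i$, let $m_i+1$ be the number of legs until the ship next calls at the same port. The first $m_i$ of these are the *legs of $i$*, numbered $1,\dots,m_i$. Different calls at one port have no leg in common. The *length* of a booked container is the number of legs it travels. The *profile* of a set of containers loaded at $i$ is the function of $l$ that counts those of length at least $l$. Inequalities between profiles are pointwise.

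A *limit* $(l,a)$ at call $i$ allows at most $a\in\mathbb Z_{\ge0}$ containers loaded at $i$ to use leg $l$ of $i$. If the route calls at the port once, a limit with $l=1$ is the aggregate limit of [1]. A *$k$-plan* has at most $k$ limits at each call. We consider four problems.

- ***Agent Problem (AP)***: An agent chooses containers originating at his port, and their routes, to maximize revenue subject to his limits.
- ***Central Problem (CP)***: Headquarters chooses all bookings to maximize revenue subject to the ship capacities. The optimal value is $Z_{CP}$.
- ***$k$-Limit Allocation Problem***: A plan is *feasible* if the agents have optimal *AP* solutions that together respect the ship capacities. This treats alternative optima as in Section 4.2 of [1]. The largest revenue of a feasible $k$-plan is $Z_k$.
- ***Safe $k$-Limit Allocation Problem***: Let $s_i(l)$ be the smallest limit at call $i$ on legs $1,\dots,l$, or $\infty$ if there is none. A plan is *safe* if, on each leg of each route $r$, the corresponding values $s_i(l)$ sum to at most $C_r$. The largest revenue of a safe $k$-plan is $Z_k^S$.

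Among instances with $Z_{CP}>0$, define

$$
\begin{aligned}
\rho(n,k)&=\inf\{Z_k/Z_{CP}:\text{the network has at most } n \text{ legs in total}\},\\
\rho_S(n,k)&=\inf\{Z_k^S/Z_{CP}:\text{every route has at most } n \text{ legs}\}.
\end{aligned}
$$

Safe plans are feasible, so $\rho_S(n,k)\le\rho(n,k)\le1$. Throughout, $L=\ln n$, and $x=L/(k-1)$ when $k\ge2$.

It is convenient to describe plans by slots. A *slot of range $R\le m_i$* at call $i$ holds one container of length at most $R$. The profile $s(l)$ of a set of slots counts those of range at least $l$. By sorting, a set of containers fits into the slots exactly when its profile is at most $s$. If the slots have $q$ distinct ranges, this condition is expressed by at most $q+1$ limits, one on leg 1 and one on leg $R+1$ for each range $R<m_i$. Thus slots with at most $k-1$ ranges per call define a $k$-plan.

## 3 Solution Approaches

### 3.1 Special Case: One Limit

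For $n\ge3$ we have $\rho(n,1)=\rho_S(n,1)=1/n$. To earn this fraction safely, give the whole ship on each route to the call that earns most on that route in the *CP* solution.

For the converse we adapt the first example of [1]. Take a simple cycle of $n$ ports with capacity 1. Give every O-D pair of length $l$ demand 2 and price $1+\eta l$, where $\eta>0$ is small. Each agent's limit must be on leg 1, since otherwise he books two containers of length 1. An agent with a positive limit books a trip longer than $n/2$, and any two such trips overlap. Hence $Z_1\le1+\eta n$, while $Z_{CP}\ge n$.

**Remark 1** *In this example, adding fewer than $n/2-1$ limits on individual O-D pairs to each aggregate limit does not help, because some trip longer than $n/2$ remains unrestricted.*

### 3.2 Allocation Procedures for Several Limits

Both procedures below start from a centralized solution. They accommodate most containers with a few ranges and use the remaining ranges for the longest containers of each call.

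#### 3.2.1 Preparation

The first lemma creates spare capacity.

**Lemma 1** *Suppose a set of containers has load at most $C$ on every leg of a route, and let $0\le C'\le C$ be integers. Some subset has load at most $C'$ and retains at least a fraction $(C'-1)/(C+1)$ of the revenue.*

Fix $\varepsilon\in(0,1/8)$, and let $n$ be large in terms of $\varepsilon$.

1. Solve *CP*. On each route with $C_r\ge1/\varepsilon$, apply Lemma 1 with $C'=\lfloor(1-4\varepsilon)C_r\rfloor$. This retains at least a fraction $1-4\varepsilon-3/C_r\ge1-7\varepsilon$ of the route's revenue.
2. At each call $i$, rank the remaining containers $1,2,\dots$ from longest to shortest, and let $h_i$ be their profile. The containers on leg $l$ are those with ranks $1,\dots,h_i(l)$.
3. For a call $i$ on route $r$, let $b_i=\lfloor C_r/L^2\rfloor$. Containers of rank at most $b_i$ are *far*, and the others are *near*. The far containers have profile $f_i=\min\{h_i,b_i\}$.

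**Lemma 2** *At each call $i$:*

*(a) The near containers fit into slots with at most $2+2\ln L/\ln(1+\varepsilon)$ ranges and profile at most $h_i-f_i+\varepsilon h_i$.*

*(b) Some set of slots with a single range and profile at most $h_i$ holds at least a fraction $1/(2+2\log_2L)$ of the near revenue.*

We complete the preparation by creating *reserved slots*. If $C_r\ge1/\varepsilon$, we use Lemma 2(a). Otherwise $b_i=0$, and we give each container a slot of its own length. In both cases the reserved slots hold all near containers and have $O_\varepsilon(\ln L)$ ranges per call.

**Lemma 3** *Fix $M\ge1$. Suppose each call receives an additional random profile $g_i$, independently across ports, with*

$$
0\le g_i\le Mb_i,\qquad \mathbb E\,g_i\le(1+\varepsilon)(f_i+b_i/n). \tag{2}
$$

*For $n$ large in terms of $\varepsilon$ and $M$, the reserved slots and the profiles $g_i$ together overload any given leg with probability at most $n^{-3}$.*

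#### 3.2.2 Safe Allocation

The *random grid of mesh $y>0$* is $\{e^{\theta+my}:m\in\mathbb Z\}$, where $\theta$ is uniform on $[0,y)$. At each call with $b_i\ge1$, let $\delta=b_i/n$ and proceed as follows.

1. Draw a random grid of mesh $y$.
2. Keep the far container of rank $t$ if the interval $[(t+\delta)/(1+y),\,t+\delta]$ contains a grid point $T$.
3. Give this container a slot whose range is the length of the container with the smallest rank $t'$ such that $t'+\delta\ge T$.

**Lemma 4** *Let $q\ge1$ be an integer with $(1+y)(n+1)\le e^{qy}$. The procedure creates at most $b_i$ slots with at most $q$ ranges and expected profile at most $f_i+b_i/n$. Each far container receives a slot that holds it with probability $\psi(y)$.*

#### 3.2.3 Toll-Based Allocation

A safe plan uses capacity over the whole range of a slot. When bookings are predicted, only the legs actually travelled count. The difficulty is that the agent may replace an intended container by a longer one, or move containers between routes. We control both behaviors by deriving the limits from fictitious tolls with few distinct values. No toll is actually charged.

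Fix $y\ge\ln(1+\varepsilon)$, and let $K=y/\ln(1+\varepsilon)$ and $M=\lceil K/\varepsilon\rceil$. An *offer* to an agent consists of:

- at most $Mb_i$ *extra slots* at each of his calls $i$, with at most $2+\ln(n+1)/y$ ranges per call; and
- a revenue-maximizing placement of containers, chosen from his entire demand, into his reserved and extra slots.

The placement is an optimal *AP* solution for the corresponding limits. Let $g_i$ be the profile of the containers placed in the extra slots of call $i$.

**Lemma 5** *Let $V$ be the revenue of an agent's near and far containers. Some probability distribution over offers satisfies (2) and has expected revenue at least $(\varphi(y)-\varepsilon)V$.*

### 3.3 Theoretical Results

The following theorems show that the guarantees obtained from these procedures are asymptotically the best possible.

**Theorem 1** *As $n\to\infty$, uniformly over all $k\ge2$,*

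$$\rho_S(n,k)=(1+o(1))\,\psi\Big(\frac{\ln n}{k-1}\Big).$$

**Theorem 2** *As $n\to\infty$, uniformly over all $k\ge2$,*

$$\rho(n,k)=(1+o(1))\,\varphi\Big(\frac{\ln n}{k-1}\Big).$$

The examples for both theorems are simple cycles with identical agents. Their centralized revenue is spread evenly over the logarithm of trip length, and each limit can protect only a bounded part of that scale.

By differentiation, the minimum in (1) is attained at the root $u$ of $e^u+u=1+x$, and

$$\varphi(x)=\frac{u+1-e^{-u}}{x}.$$

Both $\varphi$ and $\psi$ decrease continuously and strictly from 1 to 0. As $x\to\infty$, both are asymptotic to $(\ln x)/x$. As $x\to0$, we have $1-\varphi(x)\sim x/4$ and $1-\psi(x)\sim x/2$. The theorems therefore have the following consequences.

**Corollary 1** *(a) For fixed $k\ge2$, both $\rho(n,k)$ and $\rho_S(n,k)$ are asymptotic to $(k-1)\ln\ln n/\ln n$.*

*(b) For fixed $\alpha\in(0,1)$, the least $k$ with $\rho(n,k)\ge\alpha$ is asymptotic to $\ln n/\varphi^{-1}(\alpha)$. The least $k$ with $\rho_S(n,k)\ge\alpha$ is asymptotic to $\ln n/\psi^{-1}(\alpha)$. The ratio of the second coefficient to the first tends to 2 as $\alpha\to1$.*

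Table 1: Asymptotic number of limits per call, as a multiple of $\ln n$ (rounded)

| Guaranteed share of $Z_{CP}$ | 50% | 90% | 99% |
|---|---|---|---|
| Predicted bookings | 0.24 | 2.2 | 25 |
| Safe limits | 0.40 | 4.3 | 49 |

When $k$ is much larger than $\ln n$, Theorems 1 and 2 say only that the loss vanishes. The next result gives its order.

**Theorem 3** *For all $n,k\ge2$,*

$$1-\rho_S(n,k)\le\frac{2\ln(n+1)+3}{k-1}.$$

*For all sufficiently large $n$ and $\ln n\le k-1\le\sqrt n$,*

$$1-\rho(n,k)\ge\frac{\ln n}{10(k-1)}.$$

## 4 Conclusions

We have determined the asymptotic worst-case tradeoff between the number of leg limits per port call and the revenue of a decentralized booking system. A second limit reduces the loss factor from linear to slightly less than logarithmic in the number of legs. A logarithmic number of limits is necessary and sufficient for any fixed share of the centralized revenue.

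The analysis has several limitations. Theorems 1 and 2 are asymptotic worst-case statements, and the constants in Table 1 should not be read as predictions for routes with a few dozen legs. Theorem 2 uses favorable tie-breaking and counts the legs of the whole network. Without these conventions, our results place the performance between the two curves but do not determine it. We prove that good plans exist and do not give an efficient algorithm for the best plan in a given instance. Finally, demand is deterministic. With uncertain demand, coarse limits also pool risk, and it would be interesting to weigh this benefit against the loss found here.

## 5 Appendix

### 5.1 Preparation and Safe Allocation

**Proof. (Lemma 1)** Assume $C'\ge1$, and let the route have $n_r$ legs. Add dummy containers of length 1 until every leg has load exactly $C+1$. Regard each container as an arc from its loading call to its discharge call. In-degree equals out-degree at every call because all loads are equal. The graph is connected because every leg carries a dummy. It therefore has an Euler tour, which goes around the route $C+1$ times.

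Choose $C'n_r$ consecutive legs of this tour, with a uniformly random starting position, and keep the containers that lie wholly inside. The window covers each leg of the route $C'$ times. A container of length $l\le n_r$ is kept with probability

$$\frac{C'n_r-l+1}{(C+1)n_r}\ge\frac{C'-1}{C+1}.$$

Some window therefore retains the stated revenue. ∎

**Proof. (Lemma 2)** The near ranks lie in $(C_r/L^2,C_r]$. Group them by the value of $\lfloor\log_{1+\varepsilon}t\rfloor$, which gives at most $2+2\ln L/\ln(1+\varepsilon)$ groups. Give each near container a slot whose range is the greatest length in its group.

Suppose the slot of rank $t$ reaches leg $l$, and let $t'$ be the first rank in its group. Then $b_i<t'\le h_i(l)$ and $t<(1+\varepsilon)t'$. Hence $f_i(l)=b_i$, and at most $(1+\varepsilon)h_i(l)-b_i$ slots reach leg $l$. This proves (a).

For (b), group by $\lfloor\log_2t\rfloor$ and keep only the group with the highest revenue. If its first rank is $t'$, it has at most $t'$ members. Moreover, $t'\le h_i(l)$ on every leg that its slots reach. ∎

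**Proof. (Lemma 3)** A route with $C_r<1/\varepsilon$ is never overloaded. On another route, write $C=C_r$ and $b=\lfloor C/L^2\rfloor$. Fix a leg, and let $h$ and $f$ be its total load and its far load after the preparation.

The reserved slots use at most $h-f+\varepsilon C$. The route has at most $n$ calls, so the expected additional load is at most $(1+\varepsilon)(f+b)\le f+2\varepsilon C$. The expected total is thus at most $h+3\varepsilon C\le(1-\varepsilon)C$.

If $b=0$, we are done. Otherwise, each port contributes at most one term to the additional load. That load is a sum of independent variables in $[0,Mb]$ and has mean at most $C$. By Bernstein's inequality, it exceeds its mean by $\varepsilon C$ with probability at most

$$\exp\Big(-\frac{\varepsilon^2C}{3Mb}\Big)\le\exp\Big(-\frac{\varepsilon^2L^2}{3M}\Big)\le n^{-3}.\qquad∎$$

**Proof. (Lemma 4)** The interval in Step 2 has logarithmic length $\ln(1+y)<y$. It contains at most one grid point, and it contains one with probability $\psi(y)$. Since $t'\le t$, the slot holds its container.

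All grid points used lie in $[(1+\delta)/(1+y),\,b_i+\delta]$. The ratio of these endpoints is less than $(1+y)(n+1)\le e^{qy}$. Hence at most $q$ grid points are used, and each determines one range.

Fix a leg $l$ and let $m=f_i(l)$. If $m=0$, no slot reaches it. Otherwise, a slot reaches it exactly when its grid point is at most $m+\delta$. The expected number of such slots is

$$
\begin{aligned}
m\psi(y)+\frac1y\sum_{t>m}\Big(\ln\frac{(1+y)(m+\delta)}{t+\delta}\Big)^{+}
&\le m\psi(y)+\frac{m+\delta}{y}\int_1^{1+y}\ln\frac{1+y}{w}\,dw\\
&=m\psi(y)+(m+\delta)(1-\psi(y))\le m+\delta .
\end{aligned}
$$

Here the sum is over far ranks, and the first inequality holds because the summand is non-increasing in $t$. ∎

### 5.2 Toll-Based Allocation

Fix an agent. Let $\Omega$ be the set of all containers in his demand, with prices $p_j$. The subsets of $\Omega$ that fit into his reserved slots, on all routes together, are the independent sets of a transversal matroid [3]. Let $\operatorname{rk}$ be its rank function.

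For $X\subseteq\Omega$, let $F(X)$ be the revenue of $X$ plus the maximum revenue obtainable from the reserved slots using $\Omega\setminus X$. The next lemma lets us treat containers separately even though they compete for reserved slots.

**Lemma 6** *List some of the containers as $1,\dots,N$, and let $v_j=F(\{1,\dots,j\})-F(\{1,\dots,j-1\})$. For all $X\subseteq\{1,\dots,N\}$ and $0\le\tau_1\le\dots\le\tau_N$,*

$$F(X)\ge F(\emptyset)+\sum_{j\in X}v_j, \tag{3}$$

$$F(X)-\sum_{j\in X}\tau_j\le F(\emptyset)+\sum_{j=1}^N(v_j-\tau_j)^+. \tag{4}$$

*In particular, $\{j:v_j>\tau_j\}$ maximizes the left side of (4).*

**Proof.** For $\sigma\ge0$, let $\Omega_\sigma=\{j\in\Omega:p_j>\sigma\}$ and

$$F_\sigma(X)=|X\cap\Omega_\sigma|+\operatorname{rk}(\Omega_\sigma\setminus X).$$

The greedy algorithm finds a maximum-weight independent set of a matroid [2], so $F(X)=\int_0^\infty F_\sigma(X)\,d\sigma$.

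Adding $j\notin X$ increases $F_\sigma(X)$ by 1 if $j\in\Omega_\sigma$ and $j$ is spanned by $\Omega_\sigma\setminus(X\cup\{j\})$. Otherwise the increment is 0. The increment is therefore non-increasing in both $X$ and $\sigma$. Monotonicity in $X$ gives (3), by adding the elements of $X$ in increasing order. Monotonicity in $\sigma$ shows that the increment for adding $j$ to $\{1,\dots,j-1\}$ is 1 when $\sigma<v_j$ and 0 when $\sigma>v_j$.

The set $A_\sigma=\{j:\tau_j\le\sigma\}$ is an initial segment of the list. Thus, for almost every $\sigma$,

$$F_\sigma(X)-|X\setminus A_\sigma|\le F_\sigma(X\cap A_\sigma)\le F_\sigma(A_\sigma)=F_\sigma(\emptyset)+|\{j:\tau_j\le\sigma<v_j\}|.$$

Integrating over $\sigma$ gives (4). ∎

**Proof. (Lemma 5)** Write $\varphi=\varphi(y)$. Call $i$ *open* if $b_i\ge1$. Only open calls have far containers or extra slots.

*Step 1: Duality.* There are finitely many offers, and an offer without extra slots satisfies (2). By linear programming duality, it suffices to find, for each vector $\lambda\ge0$ indexed by the legs of the agent's open calls, an offer with

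$$\text{revenue}-\lambda\cdot g\ge(\varphi-\varepsilon)V-(1+\varepsilon)\,\lambda\cdot(f+b/n).$$

By continuity we may assume $\lambda>0$. Define the cost of a container of length $l$ at call $i$ by

$$c_i(l)=\sum_{l'\le l}\lambda_i(l')+\frac1n\sum_{l'\le m_i}\lambda_i(l').$$

Then $c_i$ is positive and increasing, and $c_i(m_i)\le(n+1)c_i(1)$.

Let $c(\text{far})$ be the total cost of the far containers at their calls in the prepared solution. It is at most $\lambda\cdot(f+b/n)$. The cost $c(\text{extra})$ of the containers in the extra slots of an offer is at least $\lambda\cdot g$. It therefore suffices to find an offer with

$$\text{revenue}-c(\text{extra})\ge(\varphi-\varepsilon)V-(1+\varepsilon)\,c(\text{far}). \tag{5}$$

*Step 2: From tolls to offers.* A *selection* places some containers in reserved slots and declares some others to be extra, each at an open call where it can be loaded. It is *small* if each call $i$ has at most $Mb_i$ extra containers. Given toll functions $\tau_i\ge0$, an extra container of length $l$ at call $i$ pays $\tau_i(l)$. The *profit* of a selection is its revenue minus its tolls.

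Suppose each $\tau_i$ is non-decreasing and takes at most $2+\ln(n+1)/y$ values. We claim that any selection of maximum profit among the small selections is the placement of an offer.

Give each of its extra containers a slot whose range is the greatest length with the same toll at that call. Any other placement into these slots and the reserved slots is a small selection with no larger total toll. Its profit is no larger, so its revenue is no larger. This proves the claim.

We obtain such tolls by rounding. Let $\lceil w\rceil_\theta$ be the smallest point of the random grid of mesh $y$ that is at least $w$, using the same grid at all calls of the agent. Then $\ln(\lceil w\rceil_\theta/w)$ is uniform on $[0,y)$. A positive function whose values differ by a factor of at most $n+1$ takes at most $2+\ln(n+1)/y$ values after rounding.

Let $\Sigma$ be a small selection of maximum profit under the unrounded tolls $(1+\varepsilon)c_i$, and let $W$ be its profit.

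*Step 3: The case $W\ge KV$.* Use the tolls $\lceil c_i\rceil_\theta$. Keep the reserved part of $\Sigma$, together with those extra containers whose new toll is at most their old toll. Each extra container is kept with probability $\ln(1+\varepsilon)/y=1/K$, so the expected profit is at least $W/K\ge V$.

For some $\theta$, the best small selection thus has profit at least $V$. By Step 2 it is the placement of an offer. It satisfies (5) because the tolls are at least the costs.

*Step 4: The case $W<KV$.* The problem defining $W$ is a transportation problem with integer data. Let $\mu_i\ge0$ be optimal multipliers for the bounds $Mb_i$, and put

$$\tilde c_i=(1+\varepsilon)c_i+\mu_i .$$

By duality, $\Sigma$ has maximum profit under the tolls $\tilde c_i$ among all selections, small or not. That profit is $W-M\sum_i\mu_ib_i$, and it is nonnegative. Hence $\sum_i\mu_ib_i\le\varepsilon V$, and

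$$\tilde c(\text{far})\le(1+\varepsilon)\,c(\text{far})+\varepsilon V. \tag{6}$$

For each container $j$ that can be loaded at an open call, let $z_j$ be its smallest toll under $\tilde c$. The set $X^0$ of extra containers of $\Sigma$ maximizes $F(X)-\sum_{j\in X}z_j$, and each of its members uses a cheapest call. List all containers that can be loaded at an open call by non-decreasing $z_j$, with members of $X^0$ first among ties. Define $v_j$ as in Lemma 6.

We claim that $v_j\le z_j$ for $j\notin X^0$. Increase the tolls of all containers outside $X^0$ by a small $\eta>0$. The list remains sorted, and every maximizer is now a subset of $X^0$. By Lemma 6, $v_j\le z_j+\eta$ for $j\notin X^0$. Letting $\eta\to0$ proves the claim.

Now use the tolls $\lceil\tilde c_i\rceil_\theta$. They meet the conditions of Step 2, since $\tilde c_i(m_i)\le(n+1)\tilde c_i(1)$. Rounding preserves the order of the list, and a cheapest call remains cheapest. Let

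$$X^\theta=\{j:v_j>\lceil z_j\rceil_\theta\}\subseteq X^0 .$$

Declare these containers extra at the calls they use in $\Sigma$, and fill the reserved slots optimally from the remaining containers. This selection is small, and by Lemma 6 it has maximum profit. By Step 2 it is the placement of an offer.

If $v_j=z_je^u$ with $u>0$, then $\Pr(j\in X^\theta)=\min\{1,u/y\}$. The definition of $\varphi$ gives

$$(v_j-z_j)\Pr(j\in X^\theta)\ge(\varphi v_j-z_j)^+ .$$

If $v_j\le z_j$, both sides are zero. Let $X^*$ be the set of far containers. Applying (3), and then (4) with $\tau_j=z_j/\varphi$, we obtain

$$
\begin{aligned}
\mathbb E\big[\text{revenue}-\tilde c(\text{extra})\big]
&\ge F(\emptyset)+\sum_j(\varphi v_j-z_j)^+\\
&\ge\varphi\Big(F(\emptyset)+\sum_j(v_j-z_j/\varphi)^+\Big)\\
&\ge\varphi F(X^*)-\sum_{j\in X^*}z_j\ \ge\ \varphi V-\tilde c(\text{far}).
\end{aligned}
$$

The last inequality uses that the near containers fit into the reserved slots. By (6) and $c\le\tilde c$, some value of $\theta$ gives (5). ∎

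### 5.3 Proofs of Theorems

For the uniform statements in Theorems 1 and 2, it suffices to consider sequences of pairs $(n,k)$ with $n\to\infty$ and $x\to x_0\in[0,\infty]$. If $x_0=0$, the upper bounds follow from $\rho_S\le\rho\le1$.

Both examples use a simple cycle of $n$ ports, with prices and demands that depend only on length. We put $D=(n!)^2$ to make demands and capacities integral.

**Proof. (Theorem 1)**

*Lower bound.* Fix $\varepsilon$ and carry out the preparation. Safety is a separate condition on each route, and each agent earns at least the revenue of any containers that fit into his slots. We may therefore consider a single route. Let $V$ be its revenue after the preparation.

For an integer $q\ge1$, let $y=(L+2\ln L)/q$. For large $n$ we have $y\le2L$, so $(1+y)(n+1)\le nL^2=e^{qy}$ and $\psi(y)\ge1/(2L)$. Apply Lemma 4 independently at each call with $b_i\ge1$. By Lemma 3, the new and reserved slots are safe with probability at least $1-n^{-2}$. The containers kept are never worth more than $V$, so the unsafe outcomes contribute at most $n^{-2}V=o(\psi(y))V$ to their expected revenue. We distinguish three cases.

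1. If $k>L^{1/4}$, retain the reserved slots and use the remaining $q=k-1-O_\varepsilon(\ln L)$ ranges for the far containers. Some safe outcome earns at least $(1-o(1))\psi(y)V$.
2. If $k\le L^{1/4}$ and the near revenue is less than $V/\sqrt L$, discard the reserved slots and take $q=k-1$. Again some safe outcome earns at least $(1-o(1))\psi(y)V$.
3. Otherwise, use only the slots of Lemma 2(b). They are safe and earn at least $V/(\sqrt L\,(2+2\log_2L))$. This is at least $\psi(x)V$ for large $n$, because $x\ge L^{3/4}$.

In the first two cases $x\le y=(1+o(1))x$, so $\psi(y)\ge(x/y)\psi(x)=(1-o(1))\psi(x)$. Summing over the routes gives

$$Z_k^S\ge(1-7\varepsilon-o(1))\,\psi(x)\,Z_{CP},$$

and $\varepsilon$ is arbitrary.

*Upper bound.* Suppose $x_0>0$. Let

$$\beta=\frac1{1+x},\qquad J=\lceil L\rceil,\qquad J'=\lfloor\beta(n-1)\rfloor,\qquad H=\sum_{l=J}^{J'}\frac1l .$$

Since $x\le L$, we have $H=(1+o(1))L$. For $J\le l\le J'$, give each O-D pair of length $l$ price $l$ and demand $D/l^2$. There is no other demand, and the capacity is $C=DH$. All demand fits, so $Z_{CP}=nC$.

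In a safe $k$-plan, every agent has a limit on leg 1. His function $s_i$ is therefore the profile of a set of slots with at most $k-1$ ranges other than $n-1$. The ranges of all agents' slots sum to at most $nC$.

A container of length $l$ in a slot of range $R$ earns at most $\beta R+(l-\beta R)^+$. The first terms sum to at most $\beta nC$. The second term is zero when $R=n-1$. For one agent and one other range $R$, the second terms sum to at most

$$
D\sum_{\max\{J,\beta R\}\le l\le R}\frac{l-\beta R}{l^2}
\le D\Big(\int_{\beta R}^R\frac{l-\beta R}{l^2}\,dl+\frac1J\Big)
=D\Big(\ln(1+x)-\frac{x}{1+x}+\frac1J\Big).
$$

The inequality holds because the integrand is unimodal and is at most $1/J$ for $l\ge J$. Since $x$ is bounded away from zero,

$$\frac{Z_k^S}{Z_{CP}}\le\frac1{1+x}+\frac{k-1}{H}\Big(\ln(1+x)-\frac x{1+x}+\frac1J\Big)=(1+o(1))\,\psi(x).\qquad∎$$

**Proof. (Theorem 2)**

*Lower bound.* If $x_0\in\{0,\infty\}$, then $\psi(x)/\varphi(x)\to1$ and Theorem 1 applies. Otherwise, fix a small $\varepsilon$ such that $y=(1+\varepsilon)x_0\ge\ln(1+\varepsilon)$. Carry out the preparation, and draw an offer for each agent independently according to Lemma 5. For large $n$, the number of ranges at each call is at most

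$$O_\varepsilon(\ln L)+2+\frac{\ln(n+1)}{(1+\varepsilon)x_0}\le k-1 .$$

Every outcome is thus a $k$-plan together with optimal *AP* solutions. The expected revenue is at least $(\varphi(y)-\varepsilon)(1-7\varepsilon)Z_{CP}$.

The network has at most $n$ legs, so by Lemma 3 the bookings are infeasible with probability at most $n^{-2}$. On a route with open calls, the reserved slots use at most $(1-3\varepsilon)C_r$ on each leg, and $Mb_i\le\varepsilon C_r$ for large $n$. Each agent's bookings are therefore feasible on their own, and the total revenue never exceeds $nZ_{CP}$. The infeasible outcomes contribute at most $Z_{CP}/n$ to the expectation. Hence

$$\rho(n,k)\ge(\varphi(y)-\varepsilon)(1-7\varepsilon)-1/n .$$

Letting $n\to\infty$ and then $\varepsilon\to0$ gives the lower bound.

*Upper bound.* For $u>0$ and an integer $J\ge1$, let $J'=\lfloor(n-3)/(2e^u)\rfloor$, and assume $J'\ge J$. Put

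$$H=\sum_{j=J}^{J'}\frac1j\ge\ln\frac{n-3}{2Je^u},\qquad C=2DH .$$

The capacity is $C$, and there are two kinds of demand.

- *Premium:* for $J\le j\le J'$, length $2j$ has price $2je^u$ and demand $D/j^2$.
- *Ordinary:* every odd length $l$ has price $l$ and demand $C+1$.

The premium demand fills the ship exactly, so $Z_{CP}=e^unC$.

Consider a feasible $k$-plan with optimal *AP* solutions that fit. Each agent books at most $C$ containers, so he has unbooked ordinary demand of every odd length. One of his limits must then be on leg 1, since otherwise he could add a container of length 1. His limits divide the lengths $1,\dots,n-1$ into at most $k$ intervals, which we call *zones*. Containers in one zone are subject to exactly the same limits.

Suppose he books a premium container of length $2j$ in a zone whose greatest length is $R$. Then

$$R\le2je^u+1. \tag{7}$$

Otherwise $R-1$ and $R$ both belong to the zone and both exceed $2je^u$. One of them is odd, and exchanging the premium container for an ordinary one of that length would increase his revenue.

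By (7) and the choice of $J'$, he books no premium container in the last zone. In any other zone with premium bookings, let $2j_0$ be the smallest premium length booked. By (7), the total length of his premium bookings in that zone is at most

$$2D\sum_{j_0\le j\le j_0e^u+1/2}\frac1j\le2D\Big(\frac1{j_0}+\ln\Big(e^u+\frac1{2j_0}\Big)\Big)\le2D\Big(u+\frac2J\Big).$$

The revenue equals the total length of all bookings, which is at most $nC$, plus $e^u-1$ times the total length of the premium bookings. Therefore

$$\rho(n,k)\le e^{-u}+(1-e^{-u})\,\frac{(k-1)(u+2/J)}{H}. \tag{8}$$

If $x_0>0$, take $J=\lceil L\rceil$ and let $u$ be the minimizer in (1). Then $u$ is bounded away from zero and $e^u\le1+L$, so $H=(1+o(1))L$. The right side of (8) is $(1+o(1))\varphi(x)$. ∎

**Proof. (Theorem 3)** Let $q=k-1$ and $y=\ln(n+1)/q$. Start from the *CP* solution, and consider a route of capacity $C$. If $C\le q$, give every container a slot of its own length, which loses nothing.

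Otherwise apply Lemma 1 with $C'=\lfloor e^{-2y}C\rfloor$. The fraction retained is at least

$$\frac{(1-2y)C-2}{C+1}\ge1-2y-\frac3q .$$

It remains to hold the retained containers safely, and we may assume $C'\ge1$. Let $\delta=C'/n$. At each call, rank the retained containers from longest to shortest, and group the ranks $t$ by

$$\Big\lfloor\frac1y\ln\frac{t+\delta}{1+\delta}\Big\rfloor .$$

There are at most $q$ groups, because $(C'+\delta)/(1+\delta)<n+1$. Give each container a slot whose range is the greatest length in its group.

Let $h_i$ be the profile of the retained containers. If the slot of rank $t$ reaches leg $l$, then $t+\delta<e^y(h_i(l)+\delta)$. The slot profile is therefore at most $h_i+(e^y-1)(h_i+\delta)$. Summing over at most $n$ calls, the slots use at most

$$(2e^y-1)C'\le e^{2y}C'\le C$$

on each leg. This proves the first inequality.

For the second, apply (8) with $J=k-1$ and $u=x/4\le1/4$. Then $(k-1)(u+2/J)=L/4+2$ and $H\ge L/2-O(1)$. Also $1-e^{-u}\ge7u/8$. For large $n$,

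$$1-\rho(n,k)\ge\frac{7x}{32}\Big(\frac12-o(1)\Big)\ge\frac x{10}.\qquad∎$$

## References

[1] O. Caliskan Demirag and J.L. Swann. Capacity allocation to sales agents in a decentralized logistics network. *Naval Research Logistics*, 54, 2007.

[2] J. Edmonds. Matroids and the greedy algorithm. *Mathematical Programming*, 1:127–136, 1971.

[3] J. Edmonds and D.R. Fulkerson. Transversals and matroid partition. *Journal of Research of the National Bureau of Standards*, 69B:147–153, 1965.

[4] M. Goemans and J. Kleinberg. An improved approximation ratio for the minimum latency problem. *Mathematical Programming*, 82:111–124, 1998.

[5] G. Grätzer and J.B. Nation. A new look at the Jordan–Hölder theorem for semimodular lattices. *Algebra Universalis*, 64:309–311, 2010.

[6] Z. Huang. How many prices suffice? Pricing in multi-unit combinatorial prophet inequalities. arXiv:2611.35365, 2026.

[7] Y. Jin and Y. Li. Coarse price discrimination. arXiv:2611.29933, 2026.

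[8] N. Karmarkar and R.M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. *Proceedings of the 23rd Annual Symposium on Foundations of Computer Science*, pages 312–320, 1982.

[9] P. Raghavan and C.D. Thompson. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7(4):365–374, 1987.

[10] S.-C. Ting and G.-H. Tzeng. An optimal containership slot allocation for liner shipping revenue management. *Maritime Policy & Management*, 31(3):199–211, 2004.

[11] A. Tucker. Coloring a family of circular arcs. *SIAM Journal on Applied Mathematics*, 29(3):493–502, 1975.

[12] R. Wilson. Efficient and competitive rationing. *Econometrica*, 57(1):1–40, 1989.

[13] S. Zurheide and K. Fischer. A simulation study for evaluating a slot allocation model for a liner shipping network. In *Computational Logistics*. Springer, 2011.
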